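\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumitem}
\setlist{noitemsep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Scheduling a group of heat pumps:\\ a $35/18$-approximation of the peak for nonnegative loads\\ and hardness of improving the additive constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a group of on/off heating devices which have their own buffers and demands and share one electricity supply. Fink gave polynomial-time algorithms with absolute error $E$ for minimizing the peak and $2E$ for minimizing the fluctuation, where $E$ is the largest power of a device. If all consumptions and base loads are nonnegative, this approximates the peak within the factor $2$. Under the same assumption, we reduce the factor to $35/18$. If, moreover, the time windows of the runs of each device are pairwise disjoint, we obtain $7/4$. The latter bound also improves the ratio $47/24$ known for restricted assignment with interval restrictions. Finally, we prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has absolute error $(1-\varepsilon)E$ for the peak or $(2-\varepsilon)E$ for the fluctuation, for any fixed $\varepsilon>0$.
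\end{abstract}

\section{Introduction}

A heat pump with a hot water tank need not run at the moment when heat is demanded. If several houses are connected to one network, this freedom can be used to flatten their total consumption. Finding the lowest peak is NP-hard \cite{FH}, and Fink \cite{Fink} designed approximation algorithms for four versions of the problem. We improve his guarantee for the peak, and we determine the best possible constants in his absolute errors.

\subsection{Problem statement and results}

We use the model of \cite{Fink}. There are $C$ converters and $T$ time intervals, which we call \emph{slots}. The variable $x_{c,t}\in\set{0,1}$ says whether converter $c$ runs in slot $t$. One run consumes electricity $E_c\ne0$ and produces heat $H_c>0$. Given demands $D_{c,t}$, the content of the buffer has to satisfy
\[
s_{c,t+1}=s_{c,t}+H_cx_{c,t}-D_{c,t}\quad(1\le t\le T),\qquad L_{c,t}\le s_{c,t}\le U_{c,t}\quad(1\le t\le T+1),
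\]
where $L_{c,1}=U_{c,1}$. All data are rational, and we assume that a feasible schedule exists. With a base load $F_t$, the total consumption is $\breve x_t=F_t+\sum_cE_cx_{c,t}$. We minimize one of the following objectives.
\begin{itemize}
\item \emph{Maximal peak shaving:} $\max_t\breve x_t$. \emph{Basic peak shaving} is the case $F_t=0$.
\item \emph{Absolute peak shaving:} $\max_t|\breve x_t|$.
\item \emph{Fluctuation peak shaving:} $\max_t\breve x_t-\min_t\breve x_t$.
\end{itemize}
An instance is \emph{nonnegative} if all $E_c>0$ and all $F_t\ge0$. The maximal and the absolute peak then coincide.

We approximate the peak of every nonnegative instance within the factor $35/18$ in polynomial time, and within $7/4$ if the time windows of each converter are disjoint (Theorem~\ref{thm:error}). We also prove lower bounds matching Fink's absolute errors for all four problems (Theorem~\ref{thm:hard}).

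\subsection{Approximation error}

Let $m^O$ be the optimal value, let $m^A$ be the value found by an algorithm, and let $E=\max_c|E_c|$. The main theorem of Fink \cite[Theorem 4.2]{Fink} gives polynomial-time algorithms with $m^A-m^O\le E$ for the basic, maximal and absolute problems and with $m^A-m^O\le2E$ for the fluctuation problem. For the peak of a nonnegative instance, this yields $m^A\le2m^O$.

For the maximal peak shaving problem with arbitrary signs, we strengthen the bound to
\begin{equation}\label{eq:main}
m^A-m^O\le\min\set{E,\ \tfrac{17}{18}(m^O-m_0)},\qquad\text{where } m_0=\min_tF_t+\sum_c\min\set{E_c,0}.
\end{equation}
The second term is the smaller one when a single converter accounts for nearly the whole peak, which is the case responsible for the factor $2$. An improvement has to depend on the instance in some such way, since we show that decreasing $E$ or $2E$ by a constant factor on all instances is NP-hard. For the fluctuation problem, and for the absolute problem with mixed signs, our contribution is only this lower bound.

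\subsection{Motivation}

The error $E$ is negligible for many similar heat pumps, but it is weak if the group contains powerful devices. Fink suggests keeping the variables of such a device integral and calling an integer programming solver. Our algorithm handles any number of powerful devices in polynomial time.

\subsection{Overview}

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:reform} restates the problem in terms of jobs and windows. Section~\ref{sec:ideas} introduces the relaxation and states the theorems. The rounding algorithm is given in Section~\ref{sec:alg} and analysed in Sections~\ref{sec:structure} and~\ref{sec:charging}. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:conclusion} lists open questions. The main symbols are collected in the Appendix.

\section{Related works and applications}\label{sec:related}

If slots are viewed as machines, the peak becomes a makespan, and the error $E$ corresponds to the classical bound of Lenstra, Shmoys and Tardos \cite{LST}. If every converter runs exactly once, basic peak shaving with $E_c>0$ is \emph{restricted assignment with interval restrictions}. For this special case, Maack, Pukrop and Rasmussen \cite{MPR} gave a $47/24$-approximation and excluded ratios below $9/8$ unless $\mathrm P=\mathrm{NP}$, strengthening a result of Maack and Jansen \cite{MJ}. Hence their work already gives a negative answer to Fink's question about an approximation scheme. Both our ratio $7/4$ and our lower bound $(1-\varepsilon)E$ apply to their problem.

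In general, the runs of one converter must occupy different slots. This makes the problem a special case of the restricted job-matroid makespan problem of Bamas et al.~\cite{BLMRS}, who obtain the ratio $2$, and $7/4+\varepsilon$ if there are only two sizes. For restricted assignment without such constraints, Svensson \cite{Sve} showed how to estimate the optimum within a factor below $2$. Jansen and Rohwedder \cite{JR} gave an $(11/6+\varepsilon)$-approximation in quasi-polynomial time.

Several of our tools come from this literature. Size classes, and counting the largest jobs with a truncated size, appear in \cite{Sve,JR}. The constraint allowing one big job per machine appears in \cite{EKS}. Slots for the largest jobs are chosen by rounding prefix sums, as in \cite{WS,MPR}. Moving jobs along shortest paths follows Gairing, Monien and Woclaw \cite{GMW}, with the termination argument of Edmonds and Karp \cite{EK}. Our lower bound adapts the multilayered label cover of Dinur et al.~\cite{DGKR}. The new parts are the analysis of the local search along the time axis and the reduction through circulations.

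\section{Reformulation of the problem}\label{sec:reform}

As shown in \cite[Section 3]{Fink}, the buffer conditions are equivalent to
\[
A_{c,t}\le\sum_{i\le t}x_{c,i}\le B_{c,t}
\]
with easily computed integers $A_{c,t},B_{c,t}$. Replacing $x_{c,t}$ by $1-x_{c,t}$ preserves the form of these conditions. We do so for all converters with $E_c<0$, and then subtract $m_0$ from the resulting base load. This gives a nonnegative instance in which the maximal peak of every schedule is smaller by $m_0$. Until Section~\ref{sec:hard}, we therefore work with nonnegative instances.

A \emph{range} is a set of consecutive slots. For $k=1,\dots,\max_tA_{c,t}$, converter $c$ gets a \emph{job} $j$ of \emph{size} $E_c$. Its \emph{window} $I_j$ is the range from $1+\max(\set0\cup\set{t:B_{c,t}<k})$ to $\min\set{t:A_{c,t}\ge k}$. A \emph{placement} puts every job into its window so that jobs of one converter occupy different slots.

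Every placement is a feasible schedule, because by time $t$ it has executed all jobs with $k\le A_{c,t}$ and none with $k>B_{c,t}$. Conversely, the $k$-th run of a feasible schedule lies in the $k$-th window, and surplus runs can be deleted. So it suffices to find a placement with a low peak. We say that an instance has \emph{disjoint windows} if the windows of each single converter are pairwise disjoint.

For a vector $a$ indexed by slots, we write $a(I)=\sum_{t\in I}a_t$. We also write $z^+=\max\set{z,0}$.

\section{Ideas of our algorithm}\label{sec:ideas}

Let $m>0$ be a guess of the optimal peak. We aim at the peak $m+\gamma$, using the parameters
\[
\theta=\tfrac89m,\quad\gamma=\tfrac{17}{18}m\quad\text{in general},\qquad\qquad \theta=\gamma=\tfrac34m\quad\text{for disjoint windows},
\]
and $\beta=m-\theta$. A converter and its jobs are \emph{small}, \emph{medium}, \emph{large} or \emph{huge} if $E_c$ lies in $(0,\beta]$, $(\beta,m/2]$, $(m/2,\theta]$ or $(\theta,\infty)$, respectively. Let $\Phi_t$ be $F_t$ plus the total size of the small and medium converters which run at $t$ in every placement. It can be computed by bipartite matching.

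The relaxation LP$(m)$ has variables $y_{j,t}\ge0$ for $t\in I_j$. Let $y_{c,t}$ be the sum of $y_{j,t}$ over the jobs of $c$, and let $h_t=\sum_{c\text{ huge}}y_{c,t}$. For all $j$, $c$ and $t$, we require
\begin{gather}
\sum_{t\in I_j}y_{j,t}=1,\qquad y_{c,t}\le1,\label{lp:job}\\
F_t+\sum_{c\text{ not huge}}E_cy_{c,t}+\theta h_t\le m,\label{lp:load}\\
h_t+\sum_{c\text{ large}}y_{c,t}\le1,\qquad h_t+y_{c,t}\le1\ \text{ if $c$ is medium},\label{lp:excl}\\
\sum_{c\text{ small}}E_c(y_{c,t}+h_t-1)^+\le\beta h_t,\label{lp:small}\\
y_{c,t}=0\ \text{ if $c$ is large or huge and }E_c+\Phi_t>m.\label{lp:forced}
\end{gather}
Auxiliary variables make \eqref{lp:small} linear. A placement with peak at most $m$ satisfies all these conditions, since a slot holds at most one job of size above $m/2$ and a huge job leaves room less than $\beta$.

The algorithm first reserves slots for the huge jobs and then rearranges the other jobs by local search. In every range, the number of reserved slots differs from its relaxed value by less than one. Thus, if the search gets stuck, every contiguous piece of the stuck region has lost less than $\theta$ of room compared with the relaxed solution. We show that the piece compensates for this loss, either by its own load or by converters which run without a pause between it and another piece.

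\begin{theorem}\label{thm:round}
Given a nonnegative instance and a solution of {\rm LP}$(m)$, a placement with peak at most $m+\gamma$ can be found in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:error}
There is a polynomial-time algorithm for maximal peak shaving which satisfies \eqref{eq:main}. For nonnegative instances of the basic, maximal and absolute problems, it satisfies $m^A\le\frac{35}{18}m^O$. For nonnegative instances with disjoint windows, it satisfies $m^A\le\frac74m^O$.
\end{theorem}
\begin{proof}
Consider a nonnegative instance, scaled so that all $E_c$ and $F_t$ are integers. The case $m^O=0$ is trivial. Since LP$(m)$ is feasible for all $m\ge m^O$, bisection finds an integer $m\ge1$ such that LP$(m)$ is feasible and either $m=1$ or LP$(m-1)$ is infeasible. Then $m\le m^O$, and Theorem~\ref{thm:round} gives both ratios. For arbitrary signs, the transformation of Section~\ref{sec:reform} gives $m^A-m_0\le\frac{35}{18}(m^O-m_0)$. We also run Fink's algorithm and return the better schedule.
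\end{proof}

\begin{theorem}\label{thm:hard}
Let $\varepsilon>0$ be fixed. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has absolute error $(1-\varepsilon)E$ for the basic, maximal or absolute problem, or absolute error $(2-\varepsilon)E$ for the fluctuation problem. This holds even if $F_t=0$ and every converter runs exactly once. For the first three problems, we may also require $E_c>0$.
\end{theorem}

\section{Rounding algorithm}\label{sec:alg}

Fix a solution $y$ of LP$(m)$ and put $r_t=\lfloor\sum_{i\le t}h_i\rfloor-\lfloor\sum_{i<t}h_i\rfloor\in\set{0,1}$. Slots with $r_t=1$ are \emph{reserved} and form the set $\cR$. The other slots are \emph{free}. A reserved slot has $h_t>0$, and
\begin{equation}\label{eq:disc}
|r(I)-h(I)|<1\qquad\text{for every range }I.
\end{equation}
All slots are \emph{allowed} for small and medium converters, while only free slots are allowed for large ones.

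At most $h(I)$ huge jobs have their windows inside a range $I$. By \eqref{eq:disc}, their number is at most $r(I)$. Similarly, \eqref{lp:excl} shows that a large converter has at most $|I|-h(I)$ such jobs, and hence at most $|I\setminus\cR|$. Since windows are ranges, these inequalities imply Hall's condition. We can therefore put the huge jobs into distinct reserved slots, and the jobs of each other converter into distinct allowed slots.

The huge jobs now stay fixed, and from here on converters and jobs are understood not to be huge. For the current placement $x$, let $\ell_t=F_t+\sum_cE_cx_{c,t}$. The \emph{capacity} $K_t$ is $\gamma$ for a reserved slot and $m+\gamma$ for a free slot. A slot is \emph{overloaded} if $\ell_t>K_t$. Huge jobs have size at most $m$ by \eqref{lp:forced}, so it remains to remove all overloads.

We use a directed graph whose vertices are the slots, the jobs, and the pairs $(c,t)$ with $t$ allowed for $c$. Its arcs are
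\begin{itemize}
\item $t\to(c,t)$ and $(c,t)\to j$, if the job $j$ of $c$ is placed at $t$;
\item $j\to(c,t)$, if $j$ is a job of $c$ with $t\in I_j$ which is not placed at $t$;
\item $(c,t)\to t$, if $x_{c,t}=0$.
\end{itemize}
A path from a slot $t$ to a slot $t'$ with no other slot on it involves only one converter $c$. Shifting every job on the path to the slot of the pair following it gives a new placement. This switches $c$ off at $t$ and on at $t'$, and it reverses the arcs of the path.

The \emph{level} of a vertex is its distance from the set of overloaded slots. Such a shift is a \emph{move} if the levels on the path are finite and increase by one along every arc, and $\ell_{t'}+E_c\le K_{t'}$. The algorithm performs moves as long as one exists.

\begin{lemma}\label{lem:time}
The algorithm stops in polynomial time.
\end{lemma}
\begin{proof}
A move can be found by graph search. It creates no new overloaded slot, and every new arc leads to a lower level. Hence levels never decrease. Between two consecutive reversals of an arc, the sum of the levels of its ends increases. So the number of reversals of each arc is at most linear in the number of vertices.
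\end{proof}

\section{Structure of a stuck placement}\label{sec:structure}

Suppose that no move exists, but some slot is overloaded. Let $\cS$ be the set of slots of finite level. We order $\cS$ by levels, breaking ties arbitrarily. The words \emph{first}, \emph{second} and \emph{precedes} refer to this order and not to time.

For each converter $c$, take the union of the windows of its jobs of finite level and split it into maximal ranges $Z$. Each pair $(c,Z)$ is a \emph{strand}, with the size and the class of $c$. The strand \emph{runs} at $t$ if $t\in Z$ and $x_{c,t}=1$. An \emph{exit} of the strand is an allowed slot $t\in Z$ with $x_{c,t}=0$. A strand is \emph{loose} if it has an exit, and \emph{tight} otherwise.

\begin{lemma}\label{lem:strand}
Strands have the following properties.
\begin{enumerate}[label={\rm(S\arabic*)}]
\item A converter running at $t\in\cS$ has a strand containing $t$. Every strand runs at some slot of $\cS$; we call the first such slot its \emph{home}.
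\item Every exit belongs to $\cS$.
\item The jobs of $c$ placed in a strand $(c,Z)$ have their windows inside $Z$. Hence $x_c(Z)\le y_c(Z)$.
\item A medium strand running at a reserved slot has a free exit.
\item If $t\in\cS$ is not overloaded, then it is an exit of a strand whose home precedes $t$ and whose size exceeds $K_t-\ell_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Jobs placed in $\cS$ have finite level. Conversely, take a path from an overloaded slot to a job, and consider its part after the last slot. Consecutive jobs on this part have intersecting windows, so the whole part stays in one strand. This proves (S1). The same argument for a shortest path to $t$ proves (S5), because its last part is not a move.

For an allowed slot $t\in Z$, the pair $(c,t)$ has finite level. Its outgoing arc leads either to $t$ or to the job placed at $t$. This gives (S2) and (S3).

For a medium strand, (S3), \eqref{lp:excl} and \eqref{eq:disc} give $x_c(Z)\le|Z|-h(Z)<|Z\setminus\cR|+1$. This implies (S4).
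\end{proof}

If $t\in\cS$ is not overloaded, we fix a strand given by (S5), call it the \emph{entry strand} of $t$, and denote its size by $p_t$. For overloaded slots, we put $p_t=0$. The \emph{surplus} of $t\in\cS$ is $\sigma_t=\ell_t-m+\theta r_t$. Since $\ell_t>K_t-p_t$, we have
\begin{equation}\label{eq:surplus}
\sigma_t>\gamma-p_t\ \text{ if $t$ is free},\qquad\sigma_t>\gamma-\beta-p_t\ \text{ if $t$ is reserved}.
\end{equation}
Here $p_t\le\theta$ for a free slot and $p_t\le m/2$ for a reserved one. So all surpluses are positive.

\begin{lemma}\label{lem:loose}
The loose strands running at $t\in\cS$ have total size at least $\sigma_t$.
\end{lemma}
\begin{proof}
Let $\tau$ be $F_t$ plus the total size of the tight strands running at $t$. We need $\tau\le\beta$ if $t$ is reserved, and $\tau\le m$ if $t$ is free.

A tight small or medium strand runs at all its slots. By (S3), its converter has $y_{c,t}=1$ and is counted in $\Phi_t$. If $t$ is reserved, then $h_t>0$, and \eqref{lp:forced} gives $\tau\le\Phi_t<\beta$.

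Let $t$ be free, and let $(c_1,Z_1),\dots,(c_k,Z_k)$ be the tight large strands running at $t$. If $k=0$, then $\tau\le m$ by \eqref{lp:load}. Otherwise $Z=\bigcup_iZ_i$ is a range. Each of these strands runs at all its free slots, including $t$. Therefore
\[
\sum_iy_{c_i}(Z)\ge\sum_i|Z_i\setminus\cR|\ge|Z\setminus\cR|+k-1>|Z|-h(Z)+k-2.
\]
Applying \eqref{lp:excl} to the slots of $Z\setminus\set t$, we obtain $h_t+\sum_iy_{c_i,t}>k-1$. Hence $k=1$, and $y_{c,t}>0$ for $c=c_1$ or for some huge $c$. In both cases, \eqref{lp:forced} gives $\tau\le\Phi_t+E_{c_1}\le m$.
\end{proof}

We now compare $x$ with $y$. Let $g_t$ be the sum of $E_c(x_{c,t}-y_{c,t})$ over the strands containing $t$. By (S3), we have $\sum_tg_t\le0$. Let $\lambda_t$ be the maximal size of a large strand containing $t$, or $0$ if there is none. For a set $\cZ$ of strands, put
\[
\kappa(\cZ)=P+(W-\beta)^+,
\]
where $P$ is the total size of its medium and large strands and $W$ is the total size of its small strands.

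\begin{lemma}\label{lem:slot}
The following inequalities hold.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $t\in\cS$, then $g_t\ge\sigma_t+\theta(h_t-r_t)$.
\item If $t\notin\cS$ is reserved, then $g_t\ge\lambda_t(h_t-1)$.
\item If $t\notin\cS$ is free and all strands of $\cZ$ contain $t$, then $g_t\ge\kappa(\cZ)h_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from (S1) and \eqref{lp:load}. Let $t\notin\cS$. By (S2), every strand which contains $t$ and is allowed there runs at $t$, so it contributes $E_c(1-y_{c,t})\ge0$ to $g_t$.

In (b), the large strands contribute at least $-\lambda_t(1-h_t)$ in total by \eqref{lp:excl}.

In (c), each medium or large strand contributes at least $E_ch_t$ by \eqref{lp:excl}. Since $1-y_{c,t}\ge h_t-(y_{c,t}+h_t-1)^+$, the small strands of $\cZ$ contribute at least $(W-\beta)h_t$ by \eqref{lp:small}.
\end{proof}

Let $t<t'$ be slots of $\cS$ with no slot of $\cS$ between them, and let $\cZ$ be the set of strands containing both. We link $t$ and $t'$ if $t'=t+1$ or $\kappa(\cZ)\ge\theta$. Otherwise the slots between them form a \emph{gap} $G$. In this case we say that the strands of $\cZ$ \emph{span} $G$, and we put $\kappa_G=\kappa(\cZ)<\theta$. The connected components of $\cS$ under links are called \emph{clusters}.

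\begin{lemma}\label{lem:budget}
If there are $k$ clusters, then $\sigma(\cS)+\sum_G\kappa_G\le\theta k$.
\end{lemma}
\begin{proof}
Put $\omega_t=\theta$ on the smallest range containing each cluster. Put $\omega_t=\max\set{\kappa_G,\lambda_t}$ on each gap $G$, and $\omega_t=\lambda_t$ elsewhere. Then $\lambda_t\le\omega_t\le\theta$ for all $t$. Parts (b) and (c) of Lemma~\ref{lem:slot} give $g_t\ge\omega_t(h_t-r_t)$ for all $t\notin\cS$. Together with (a), this yields
\[
\sigma(\cS)\le\sum_t\omega_t(r_t-h_t)=\int_0^\theta\bigl(r(\Omega_\mu)-h(\Omega_\mu)\bigr)\,d\mu,\qquad\text{where }\Omega_\mu=\set{t:\omega_t>\mu}.
\]
Every strand meets $\cS$, so every maximal range of $\Omega_\mu$ contains a cluster. Moreover, $\Omega_\mu$ contains all gaps with $\kappa_G>\mu$. Hence it consists of at most $k-|\set{G:\kappa_G>\mu}|$ ranges. By \eqref{eq:disc}, the integral is at most $\theta k-\sum_G\kappa_G$.
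\end{proof}

\section{Charging rules}\label{sec:charging}

We now contradict Lemma~\ref{lem:budget} for the general parameters. Choose the unit of electricity so that $m=18$. Then $\theta=16$, $\gamma=17$ and $\beta=2$, and medium sizes lie in $(2,9]$. A cluster with one slot is a \emph{singleton}. Every cluster receives the surpluses of its slots, and then we apply three rules.
\begin{enumerate}[label=(R\arabic*)]
\item A medium or large strand gives its size to every cluster it meets, except the cluster of its home.
\item Suppose that the home $t$ of a loose medium or large strand is a singleton. If $t$ is free, the cluster of one exit passes $1$ to $t$. If $t$ is reserved, the strand is medium, and the cluster of one free exit passes $2$ to $t$. Such an exit exists by (S4).
\item Fix one exit of every loose small strand. Let $t$ be a singleton and let $G$ be an adjacent gap. Let $w_{t,G}$ be the total size of the loose small strands which run at $t$ and whose fixed exit lies on the same side of $t$ as $G$. Let $e_{t,G}=p_t/2$ if $t$ has a small entry strand spanning $G$, and $e_{t,G}=0$ otherwise. Then $t$ receives $(w_{t,G}+e_{t,G}-2)^+$.
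\end{enumerate}

\begin{lemma}\label{lem:total}
In total, the clusters hold at most $\sigma(\cS)+\sum_G\kappa_G$.
\end{lemma}
\begin{proof}
A strand meeting $i$ clusters spans $i-1$ gaps, so (R1) is covered by the terms $P$ in $\kappa_G$. Rule (R2) only redistributes.

For (R3), let $W$ be the total size of the small strands spanning $G$. The entry strand of $t$ does not run at $t$, so $w_{t,G}+e_{t,G}\le W$. This suffices if at most one side of $G$ receives a positive amount. If both sides $t,t'$ do, then $w_{t,G}$ and $w_{t',G}$ count different strands, and $e_{t,G},e_{t',G}\le1$. Together they again receive at most $W-2$.
\end{proof}

\begin{lemma}\label{lem:each}
Every cluster holds more than $16$.
\end{lemma}
\begin{proof}
A cluster paying for a strand in (R2) does not contain its home, so it has received more than $2$ from this strand in (R1). Thus the net income of every cluster from every strand is nonnegative. A singleton never pays for a strand running at it. Therefore, from each loose medium or large strand running at it, a free singleton gains at least $1$ and a reserved singleton gains at least $2$.

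Let $t$ be the first slot of a cluster and let $p=p_t$. Let $a$ be $\sigma_t$ plus the net income under (R1) and (R2) from the entry strand of $t$, if there is one. The home of this strand precedes $t$, so it lies in another cluster. Hence \eqref{eq:surplus} gives the following bounds.
\begin{itemize}
\item If $t$ is free, then $a>15$. If moreover $p>9$, then $a>16$, since the home of a large strand is free and the payment is at most $1$.
\item If $t$ is reserved, then $a>13$. If moreover $t$ is a singleton and $p>2$, then $a>14$, since the cluster contains no free exit and pays at most $1$.
\end{itemize}
We may therefore assume $p\le9$.

\emph{Case 1: the cluster has a second slot $t'$.} If $t$ is free, then $\sigma_{t'}>1$ suffices. Let $t$ be reserved. If $p_{t'}\le9$, then $\sigma_{t'}>6$ suffices. Otherwise the entry strand of $t'$ is large. Its home is free and precedes $t'$, so it lies in another cluster. The net income from this strand exceeds $8$.

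\emph{Case 2: $t$ is a free singleton.} By Lemma~\ref{lem:loose}, loose strands of total size more than $8$ run at $t$. If one of them is medium or large, then $t$ gains at least $1$. Otherwise it gains more than $4$ by (R3).

\emph{Case 3: $t$ is a reserved singleton.} Loose strands of total size more than $15-p$ run at $t$, and none of them is large. Let $i$ of them be medium, and let $w$ be the total size of the small ones. Then $w>15-p-9i$. In addition to $a$, the slot gains at least $2i+(w-4)^+$.

If $p>2$, this gain is at least $2$, which suffices. If $p\le2$ and $i\ne1$, it is at least $4$, which also suffices. Finally, let $p\le2$ and $i=1$. The entry strand, if there is one, spans an adjacent gap. So (R3) gives at least $w+p/2-4>2-p/2$, and the total exceeds
\[
(15-p)+2+(2-p/2)\ge16.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By Lemma~\ref{lem:time}, it suffices to exclude a stuck placement. For the general parameters, Lemmas~\ref{lem:total} and~\ref{lem:each} contradict Lemma~\ref{lem:budget}.

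For disjoint windows, choose the unit so that $m=4$, $\theta=\gamma=3$ and $\beta=1$. A job can now be reached only through its own slot, and all other allowed slots of its window are exits. Hence all free slots of all strands lie in $\cS$.

Let $I$ be a maximal range in the union of $\cS$ and all strands. By (S3), we have $g(I)\le0$. Parts (a) and (b) of Lemma~\ref{lem:slot} then give
\[
\sigma(I\cap\cS)\le\theta\,(r(I)-h(I))<3.
\]
The first slot $t$ of $I\cap\cS$ is overloaded by (S5). By \eqref{eq:surplus}, it must be reserved, and $\sigma_t>2$. So all other slots of $I\cap\cS$ have surplus less than $1$.

Suppose that $I\cap\cS$ contains a free slot. The first one cannot have a large entry strand, so its surplus exceeds $1$, which is impossible. Thus all slots of $I\cap\cS$ are reserved, and all strands in $I$ are small by (S1), (S2) and (S4). A second slot of $I\cap\cS$ would again have surplus more than $1$. Hence $I\cap\cS=\set t$, and no strand running at $t$ has an exit. This contradicts Lemma~\ref{lem:loose}.
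\end{proof}

\section{Optimality of the absolute errors}\label{sec:hard}

We first construct a hard problem on circulations and then embed it into the time axis. Notation in this section is local. Fix $\eta$ such that $1/\eta\ge10$ is an integer.

\subsection{A gap problem for circulations}

An instance of \emph{label cover} consists of a bipartite graph with sides $X,Y$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labelling of the vertices satisfies $e$ if $\pi_e$ sends the label of its end in $X$ to the label of its end in $Y$. We use the following consequence of the PCP theorem and parallel repetition \cite{Feige,Raz}.

\begin{quote}
For every $s>0$, there is a polynomial-time reduction from 3SAT to label cover on biregular graphs whose degrees and alphabet depend only on $s$. For a satisfiable formula, all edges can be satisfied. Otherwise every labelling satisfies at most an $s$-fraction of the edges.
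\end{quote}

We may assume that $|X|=|Y|$ and that the graph is regular. To achieve this, replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the optimal fraction does not change.

\begin{lemma}\label{lem:flow}
There is an integer $d$, depending only on $\eta$, with the following property. A 3SAT formula can be transformed in polynomial time into an integer $k\ge1$ and a loopless directed graph whose capacities $u_e\in(0,1]$ are multiples of $1/d$. Some arcs are \emph{special}; each of them has capacity $1$ and is the only arc leaving its tail. Moreover:
\begin{enumerate}[label={\rm(\alph*)}]
\item If the formula is satisfiable, some feasible circulation with values in $\frac1d\mathbb Z$ equals $1$ on exactly $k$ special arcs and $0$ on the other special arcs.
\item Otherwise, every feasible circulation has value at least $\eta/2$ on at most $k/4$ special arcs.
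\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta=\eta/2$ and $L=16/\eta$. For $i=L,L-1,\dots,1$, reduce the formula to a $d_i$-regular label cover instance with sides $X_i,Y_i$, alphabet $\Sigma_i$ and soundness $s_i$, where
\[
R_i=\prod_{l>i}d_l,\qquad \alpha_i=\frac{LR_i}{\zeta}\prod_{l>i}|\Sigma_l|,\qquad \alpha_i'=\frac{2L\alpha_i}{\zeta},\qquad s_i=\frac1{2L\alpha_i'\alpha_i^2}.
\]
These numbers depend only on $\eta$. Put $d=\prod_id_i$, $n=\prod_i|X_i|$ and $k=(L+1)n$.

For $i=0,\dots,L$, layer $i$ has $n$ \emph{positions}, namely the elements of $Y_1\times\dots\times Y_i\times X_{i+1}\times\dots\times X_L$. For each position $v$ and each vector $a\in\prod_l\Sigma_l$, create a special arc $[v,a]$ with its own two ends. Add a root vertex and the following arcs, which have capacity $1$ unless stated otherwise.
\begin{itemize}
\item The root has an arc to the tail of each special arc of layer $0$.
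\item Let $v$ be a position of layer $i-1$, and let $e$ be an edge of the $i$-th instance incident with $v_i$. Let $v'$ arise from $v$ by replacing $v_i$ with the other end of $e$. For each vector $b$, a new vertex $(v,e,b)$ has an arc of capacity $1/d_i$ to the tail of $[v',b]$. The head of $[v,a]$ has an arc to $(v,e,b)$, where $b$ arises from $a$ by replacing $a_i$ with $\pi_e(a_i)$.
\item For each position $v$ of layer $L$, the heads of all arcs $[v,a]$ lead to one new vertex, which has an arc to the root.
\end{itemize}

If the formula is satisfiable, satisfying labellings select one special arc at each position. Send one unit through each selected arc, and split it evenly among the edges leading to the next layer. This proves (a).

For (b), decompose a feasible circulation into cycles through the root. Their total weight is at most $n$. Call a special arc \emph{heavy} if its flow is at least $\zeta$. In what follows, reachability refers to paths avoiding the root. A position of layer $j$ reaches at most $R_j$ positions of layer $L$. So it carries flow at most $R_j$ and has at most $R_j/\zeta$ heavy arcs.

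Fix $i\ge1$. A vector $b$ is \emph{promising} at a position $v'$ of layer $i$ if $[v',b]$ is heavy or reaches a heavy arc. In each layer $j\ge i$, the position $v'$ reaches at most $R_i/R_j$ positions, and hence at most $R_i/\zeta$ heavy arcs. Each of these arcs determines $b_1,\dots,b_i$. Thus at most $\alpha_i$ vectors are promising at $v'$.

Consider the cycles which use a heavy arc in layer $i-1$ and another heavy arc later. Each of the $nd_i$ pairs $(v,e)$ between layers $i-1$ and $i$ carries at most $\alpha_i/d_i$ of their weight. We bound the fraction of pairs which carry any.

At most a $1/(\zeta\alpha_i')$-fraction of the positions $v$ have more than $\alpha_i'$ heavy arcs. Label every other position of layer $i-1$ by the $i$-th coordinate of a random heavy arc. Label every position of layer $i$ by the $i$-th coordinate of a random promising vector. Use arbitrary labels where no label has been defined. If $v$ has at most $\alpha_i'$ heavy arcs and $(v,e)$ carries one of our cycles, then $e$ is satisfied with probability at least $1/(\alpha_i'\alpha_i)$. Apply soundness for each fixed choice of the other coordinates of the positions. It follows that such pairs form at most an $s_i\alpha_i'\alpha_i$-fraction of all pairs. The weight of our cycles is therefore at most
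\[
n\alpha_i\Bigl(\frac1{\zeta\alpha_i'}+s_i\alpha_i'\alpha_i\Bigr)=\frac nL.
\]
Sum over $i$ and count the last heavy arc of each cycle separately. The total flow on heavy arcs is then at most $2n$. So their number is at most $2n/\zeta\le k/4$.
\end{proof}

\subsection{Embedding into the time axis}

We construct slots with capacities, and jobs with sizes and windows. Every job will be a separate converter. The \emph{excess} of a slot is its load minus its capacity, and a \emph{unit slot} has capacity $1$.

Let $N$ be the total number of vertices and arcs of the graph from Lemma~\ref{lem:flow}. Let $u^+(v)$ be the total capacity of the arcs leaving $v$. Put
\[
Q=16N,\qquad\Delta=500dN^4/\eta,\qquad M=N\Delta/\eta.
\]
The time axis starts with one \emph{block} of slots for each vertex, followed by one slot for each arc. Give the vertices distinct numbers $M_v\in\set{M+\Delta,\dots,M+N\Delta}$ which decrease with time. Give the arcs distinct numbers $V_e\in\set{M-N\Delta,\dots,M-\Delta}$ which increase with time. All these numbers are multiples of $\Delta$. The slot of an arc $e$ has capacity $u_eV_e$.

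If $v$ is not the tail of a special arc, its block consists of $u^+(v)M_v$ unit slots. Otherwise its block is a \emph{gadget} with consecutive parts $0,\dots,Q+1$. Put $n_i=M_v+Q-i$.
\begin{itemize}
\item Part $0$ consists of $n_0$ unit slots.
\item Each of the parts $1,\dots,Q$ is a single slot of capacity $(1-2\eta)M_v$.
\item Part $Q+1$ consists of $M_v$ unit slots.
\end{itemize}
There are three kinds of jobs.
\begin{itemize}
\item Each gadget has groups $0,\dots,Q$ of \emph{inner jobs}. Group $i$ has $n_i$ jobs of size $q_i=(1-2\eta)M_v/n_i$. Their window consists of the parts $i$ and $i+1$.
\item For each arc $e$ and each of its ends $v$, there are $u_eM_v$ \emph{$(v,e)$-jobs} of size $V_e/M_v$. Their window extends from the beginning of the block of $v$ to the slot of $e$. If $e$ is special and $v$ is its tail, the window begins with part $Q+1$ instead.
\item There are $kQ$ \emph{extra jobs} of size $1$. Their window is the union of all blocks.
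\end{itemize}
Inner jobs have sizes in $[1-3\eta,1-2\eta]$, and all other jobs have sizes in $[1-2\eta,1]$. The construction has polynomial size.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, some placement has no positive excess.
\end{lemma}
\begin{proof}
Let $f$ be the circulation from Lemma~\ref{lem:flow}(a). For an arc $e$ from $v$ to $w$, fill its slot with $f_eM_v$ of the $(v,e)$-jobs and $(u_e-f_e)M_w$ of the $(w,e)$-jobs. By flow conservation, exactly $u^+(v)M_v$ jobs remain for the block of each vertex $v$.

If the special arc of a gadget has flow $0$, put each group $i$ into part $i$. The remaining $M_v$ jobs go into part $Q+1$. If the arc has flow $1$, put each group $i$ into part $i+1$. The remaining $M_v$ jobs then belong to incoming arcs, and they fit into part $0$ together with $Q$ extra jobs. There are $k$ such gadgets, so all extra jobs are placed.
\end{proof}

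Now consider a placement in which every excess is less than $1-6\eta$. Then a unit slot holds at most one job. Call a gadget \emph{active} if at least $\eta M_v$ jobs of group $Q$ lie in part $Q+1$.

\begin{lemma}\label{lem:gadget}
Besides its inner jobs, an active gadget holds at most $M_v+Q$ jobs, and an inactive gadget holds at most $M_v$ jobs.
\end{lemma}
\begin{proof}
Let $1\le i\le Q$. All jobs in part $i$ have size at least $q_{i-1}$, and its capacity is $n_{i-1}q_{i-1}$. So it holds at most $n_{i-1}=n_i+1$ jobs. Summing over the parts gives the first bound.

For an inactive gadget, we show by downward induction that part $i$ holds at most $n_i$ jobs. Suppose that fewer than $\eta M_v$ jobs of group $i$ lie in part $i+1$, but part $i$ holds $n_i+1$ jobs. At most $\eta M_v+1\le2\eta M_v$ of these jobs belong to group $i-1$, and all the others have size at least $q_i$. Since $q_i-q_{i-1}\le q_i/M_v$, the excess is at least $(1-2\eta)q_i>1-6\eta$, a contradiction. Hence part $i$ holds at most $n_i$ jobs. Fewer than $\eta M_v$ of them belong to group $i-1$, so the induction continues. Summing gives the second bound.
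\end{proof}

\begin{lemma}\label{lem:no}
If some placement has all excesses less than $1-6\eta$, then the formula is satisfiable.
\end{lemma}
\begin{proof}
Call a $(v,e)$-job \emph{stray} if it lies neither in the block of $v$ nor in the slot of $e$. Let $S$ be the number of stray jobs, and let $a\le N$ be the number of active gadgets.

We assign a price to every job which is not inner. In the block of $w$, its price is $1/M_w$. In the slot of $e$, its price is its size divided by $V_e$. A $(v,e)$-job which is not stray has price $1/M_v$. By the ordering of the numbers $M_w$ and $V_e$, a stray one has price at least $1/M_v+\Delta/(4M^2)$. An extra job has price at least $1/(2M)$. So the total price is at least
\[
2\sum_eu_e+\frac{kQ}{2M}+\frac{S\Delta}{4M^2}.
\]
By Lemma~\ref{lem:gadget}, the total price in the blocks is at most $\sum_eu_e+aQ/M$. In the slot of $e$, it is at most $u_e+2/M$. Comparing the bounds, we obtain
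\[
\frac{kQ}2+\frac{S\eta}{4N}\le aQ+2N.
\]
Hence $a\ge k/2-1/8>k/4$ and $S\le72N^3/\eta$.

For an arc $e$ from $v$ to $w$, let $f_eM_v$ be the number of $(v,e)$-jobs outside the block of $v$. Then $0\le f_e\le u_e$, and $f_e\ge\eta$ on the special arc of every active gadget.

The $(v,e)$-jobs put load at least $f_eV_e-S$ into the slot of $e$. This slot therefore holds at most $(u_e-f_e)M_w+2(S+1)$ of the $(w,e)$-jobs. So at least $f_eM_w-3S-2$ of them lie in the block of $w$. That block also holds $(u_{e'}-f_{e'})M_w$ jobs for each arc $e'$ leaving $w$. Besides inner jobs, it holds at most $u^+(w)M_w+Q$ jobs in total. Consequently, the inflow of $f$ at $w$ exceeds its outflow by at most
\[
\frac{N(3S+2)+Q}{M}=\frac{\eta(3S+18)}{\Delta}\le\frac{\eta}{2N}.
\]
Thus $f$ decomposes into a feasible circulation and paths of total weight at most $\eta/2$. The circulation has value at least $\eta/2$ on more than $k/4$ special arcs. By Lemma~\ref{lem:flow}(b), the formula is satisfiable.
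\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\eta<\varepsilon/12$, and let $m$ be the largest capacity in the construction. For each slot, add polynomially many jobs of size at most $1$ whose window is this slot and whose total size is $m$ minus its capacity.

Represent each job by a converter with $H_c=1$, buffer bounds $0$ and $1$, and initial content $1/2$. Its demand is $1/2$ in the first and in the last slot of the window (or $1$ if they coincide), and zero elsewhere. Such a converter must run exactly once, in any slot of the window. Let $E_c$ be the size of the job and let $F_t=0$. Then $E=1$.

By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the optimal peak is at most $m$ for a satisfiable formula, and at least $m+1-6\eta$ otherwise. An algorithm with error $(1-\varepsilon)E$ distinguishes these cases. This settles the basic, maximal and absolute problems.

For the fluctuation problem, append a second copy of the instance on new slots, with all $E_c$ negated. The fluctuation is then the sum of the two peaks. Its optimum is at most $2m$ for a satisfiable formula, and at least $2m+2-12\eta$ otherwise.
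\end{proof}

\section{Conclusion}\label{sec:conclusion}

Unless $\mathrm P=\mathrm{NP}$, the best multiples of $E$ achievable as absolute errors in polynomial time are $E$ for the three peak problems and $2E$ for the fluctuation problem. The relative error $2$ derived from them is not optimal. For nonnegative instances we obtain $35/18$, and $7/4$ if the windows are disjoint. These results are compatible because the optimal peak of our hard instances is much larger than $E$.

The best relative error remains open. Our two ratios differ because of converters which run without a pause across a gap, and it is natural to ask whether $7/4$ can be reached for all nonnegative instances.

\section{Appendix}

The table lists the main symbols of Sections~\ref{sec:reform}--\ref{sec:charging}.
\medskip

\begin{tabular}{cl}
$E_c$, $F_t$ & size of the jobs of converter $c$; base load\\
$I_j$ & window of job $j$\\
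$m$, $\gamma$ & guessed peak; permitted error\\
$\theta$, $\beta$ & threshold for huge jobs; threshold $m-\theta$ for small jobs\\
$\Phi_t$ & base load plus the unavoidable small and medium load\\
$y$, $h_t$ & relaxed solution; its amount of huge jobs in slot $t$\\
$\cR$, $r_t$ & set of reserved slots; its indicator\\
$\ell_t$, $K_t$ & load without huge jobs; capacity for this load\\
$\cS$ & slots reachable from overloaded slots\\
$p_t$, $\sigma_t$ & size of the entry strand; surplus\\
$\kappa_G$ & value of $\kappa$ for the strands spanning the gap $G$
\end{tabular}

\end{document}
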